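\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\IC}{\mathit{IC}}
\newcommand{\DE}{\mathit{DE}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\ent}{\models_{3(\Re)}}
\newcommand{\gives}{\;\Longrightarrow\;}

\title{Soundness of Answers in the CIFF Proof Procedure:\\
A Proof by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof that the answers computed by the CIFF
proof procedure of Mancarella et al.\ are sound for the three-valued
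completion semantics. The proof fixes one substitution and one model for
a whole successful branch, and considers the last conjunct to enter the
branch that is not true. This single induction replaces the two
inductions of the original proof, and the proof rules need not be shown
to preserve equivalence. As in the original, we assume a sound and
complete constraint solver and infinitely many function symbols. We make
explicit some conventions on which soundness depends, among them that no
arithmetic operation occurs below an uninterpreted function symbol. We
also correct one detail of the statement: when a query variable is bound
to a compound term containing a constraint variable, the answer
substitution must be allowed to bind that variable too.
\end{abstract}

\section{Introduction}

Abduction explains an observation by finding hypotheses from which it
follows. In \emph{Abductive Logic Programming}, a logic program supplies
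the background knowledge, atoms of designated predicates serve as
hypotheses, and \emph{integrity constraints} say which sets of hypotheses
are acceptable.

The IFF procedure \citep{iff} searches for explanations by rewriting the
query and the integrity constraints with the completion of the program.
CIFF \citep{tr,ciff} adds a solver for numerical constraints and admits a
larger class of inputs. Its main correctness result, Theorem~4.1 of
\citet{ciff}, says that every successful node yields an abductive answer
under the three-valued completion semantics \citep{kunen}. We refer to
that paper as MTSTE, after its authors.

The difficulty lies in the implications with an abducible atom in the
body, which stay in a successful node but are left out of the answer. We
call them \emph{residual}. MTSTE shows that every rule preserves the
equivalence of nodes, treats the residual implications by an induction on
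their number of abducible atoms, and returns from the leaf to the query
by a second induction.

\medskip\noindent
Here we follow single conjuncts instead of nodes. A conjunct that is
rewritten follows from the conjuncts that replace it. A residual
implication follows from the results of propagating the hypotheses into
it. In both cases \emph{a conjunct follows from conjuncts that entered
the branch after it did}. Since the branch is finite, one induction
suffices.

We keep the assumptions of MTSTE that the solver is sound and complete
and that function symbols are infinite in number. Some conventions on
terms, side conditions and the loop check are informal or tacit there,
and we state them in Sections~\ref{sec:alpc} and~\ref{sec:ciff}. Under
these conventions the proof covers all eighteen rules and every selection
function. The statement itself needs one correction. If an answer binds a
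query variable to a term such as $f(X)$, where $X$ is a constraint
variable, then the answer substitution must be allowed to bind $X$;
otherwise the theorem is false (Example~\ref{ex:link}). In every other
case our substitution binds exactly the variables of the query.

\medskip\noindent
Section~\ref{sec:alpc} fixes the language and its semantics, and
Section~\ref{sec:ciff} recalls the procedure. Section~\ref{sec:sound}
states the theorem and the propositions behind it.
Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:concl} concludes. All proofs are in
Appendix~\ref{app}; they use no result of MTSTE.

\section{Abductive Logic Programming with Constraints}\label{sec:alpc}

Fix an arithmetical structure $\Re$, whose elements we call
\emph{numbers} and use as constants. It has \emph{operations}, such as
$+$, and \emph{constraint predicates}, including equality $\doteq$ and
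disequality $\neq$. Each constraint atom $\Con$ has a complement
$\overline{\Con}$. Satisfiability in $\Re$ is tested by a sound and
complete solver, which rejects ill-typed constraints.

There are also infinitely many \emph{uninterpreted} function symbols
(constants included), as MTSTE assumes in proving its Proposition~4.1. A
\emph{Herbrand term} is built from variables, numbers and uninterpreted
symbols. An \emph{arithmetic term} is a number or begins with an
operation. No operation may occur below an uninterpreted symbol, so every
term is of one of these two kinds.\footnote{This is tacit in MTSTE, whose
rules make no provision for other terms. With the facts $p(f(1+1))$ and
$q(g(1+1))$, the query $p(Y)\wedge q(Y)$ would succeed, because rule R10
below substitutes only Herbrand terms.}

An \emph{abductive logic program with constraints}
$\langle P,A,\IC\rangle_\Re$ has three parts:
\begin{itemize}
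\item a finite normal logic program $P$, whose clause bodies may contain
constraint atoms;
\item a set $A$ of \emph{abducible} predicates, none of which heads a
clause;
\item a finite set $\IC$ of universally closed implications $B\to H$,
where the \emph{body} $B$ is a conjunction of literals and the
\emph{head} $H$ is a disjunction of atoms.
\end{itemize}
A \emph{query} $Q$ is a conjunction of literals. Constraint atoms may
occur in $\IC$ and $Q$ too. We write $\neg G$ as $G\to\false$, the empty
conjunction as $\true$, and the empty disjunction as $\false$.

Predicates other than abducibles, constraint predicates and Clark's
equality $=$ are called \emph{defined}. The completion \citep{clark}
gives each of them an \emph{iff-definition}
\[
p(\vec X)\leftrightarrow D_1\vee\dots\vee D_n ,
\]
with one disjunct $\vec X=\vec s\wedge B$ for each clause
$p(\vec s)\leftarrow B$. The variables of that clause are \emph{local} to
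the disjunct and existentially quantified in it. These definitions form
the theory $\Th$.

Let $\Delta$ be a finite set of ground abducible atoms. A \emph{model of
$P\cup\Delta$} is a three-valued structure, not necessarily a Herbrand
one, with the following properties.
\begin{itemize}
\item The predicate $=$ is identity and satisfies Clark's equality theory
(CET), with the numbers counted as further constants. Thus uninterpreted
symbols are injective, Herbrand terms beginning with different symbols
are unequal, and no Herbrand term equals a proper subterm of itself.
\item On numbers, the operations and constraint predicates are those of
$\Re$. On other arguments, an operation returns an arbitrary number and a
constraint atom is false.
\item The two sides of each definition in $\Th$ always have the same
truth value.
\item An abducible atom $a(\vec t\,)$ is true if $\vec t$ has the value
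of $\vec s$ for some $a(\vec s)\in\Delta$, and false otherwise. This is
the completion of $\Delta$.
\end{itemize}
Connectives and quantifiers are those of Kleene's strong logic. In
particular, $B\to H$ is true exactly when $B$ is false or $H$ is true. We
write $P\cup\Delta\ent F$ if $F$ is true in all these models.

A \emph{solution} of a set $\Gamma$ of constraint atoms and equations is
a substitution of numbers for $\vars(\Gamma)$ that satisfies $\Gamma$ in
$\Re$, with $=$ read as $\doteq$.

\begin{definition}[Abductive answer with constraints]\label{def:answer}
Let $\Delta$ be a finite set of abducible atoms, $\Gamma$ a set of
constraints, and $\sigma$ a ground substitution binding the variables of
$Q$. Then $\langle\Delta,\sigma,\Gamma\rangle$ is an \emph{abductive
answer with constraints} to $Q$ if
\begin{enumerate}
\item $\Gamma\sigma$ has a solution, and
\item for every solution $\sigma'$ of $\Gamma\sigma$, some ground
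substitution $\sigma''\supseteq\sigma\sigma'$ for
$\vars(Q\cup\Delta\cup\Gamma)$ satisfies
$P\cup\Delta\sigma''\ent Q\sigma''$ and $P\cup\Delta\sigma''\ent\IC$.
\end{enumerate}
\end{definition}

This is Definition~2.2 of MTSTE, except that we let $\sigma$ bind
variables outside $Q$. Theorem~\ref{thm} says exactly when we use this
freedom.

\section{The CIFF Proof Procedure}\label{sec:ciff}

A \emph{node} is a finite multiset of \emph{conjuncts}. A conjunct is an
atom, an implication, or a disjunction of conjunctions of atoms and
implications. The initial node consists of the literals of $Q$ and the
members of $\IC$, renamed apart.

Each variable is marked \emph{existential} or \emph{universal} when it is
introduced. Those of $Q$ are existential and those of $\IC$ are
universal. Existential variables are shared by the whole node. A
universal variable occurs only inside an implication, and is bound at the
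outermost implication around it. MTSTE imposes \emph{allowedness}
conditions on the input so that the marks can be left implicit; we have
no further use for those conditions.

\subsection{CIFF Proof Rules}

A \emph{basic c-atom} is a constraint atom, or an equation with an
arithmetic term on one side and an arithmetic term or a variable on the
other. The \emph{constraint variables} of a node are the variables of
those conjuncts that are basic c-atoms; they are existential. A
\emph{c-atom} is a basic c-atom, or a non-ground equation all of whose
variables are constraint variables. A \emph{c-conjunct} is a conjunct
that is a c-atom.

We write $\mathcal E(e)$ for the result of rewriting an equation $e$ by
the following steps, which come from the unification algorithm of
\citet{mm}.
\begin{enumerate}
\item[(1)] $f(\vec t\,)=f(\vec s)$ becomes $\vec t=\vec s$.
\item[(2)] $f(\vec t\,)=g(\vec s)$ becomes $\false$ if the symbols or
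their arities differ.
\item[(3)] $t=t$ becomes $\true$.
\item[(4)] $X=t$ becomes $\false$ if $X$ is a proper subterm of $t$.
\item[(5)] $t=X$ becomes $X=t$ if $t$ is not a variable.
\item[(6)] $Y=X$ becomes $X=Y$ if $X$ is universal and $Y$ is
existential.
\end{enumerate}
Arithmetic is left to the solver: steps (1), (2) and (4) are not applied
to a basic c-atom containing an operation.

In the rules below, $\chi\Longrightarrow\Psi$ means that the conjuncts
$\chi$ are \emph{removed} and the conjuncts $\Psi$ are \emph{produced}. A
conjunction is produced as its separate members. In R1 and R2, the $D_k$
are the disjuncts of the iff-definition of $p$.

\begin{description}
\item[R1] (Unfolding atoms)
$p(\vec t\,)\gives(D_1\vee\dots\vee D_n)[\vec X/\vec t\,]$.
The local variables become new existential variables.

\item[R2] (Unfolding in implications)
$(p(\vec t\,)\wedge B)\to H\gives
\{(D_k[\vec X/\vec t\,]\wedge B)\to H : 1\le k\le n\}$.
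The local variables become new universal variables.

\item[R3] (Propagation) Given conjuncts $(p(\vec t\,)\wedge B)\to H$ and
$p(\vec s)$, with $p$ defined or abducible, produce
$(\vec t=\vec s\wedge B)\to H$. Nothing is removed.

\item[R4] (Splitting) $D_1\vee\dots\vee D_n\gives D_k$, with one
successor node for each $k$.

\item[R5] (Factoring) For an abducible predicate $a$,
\[
a(\vec t\,),\ a(\vec s)\gives
[a(\vec t\,)\wedge a(\vec s)\wedge(\vec t=\vec s\to\false)]
\vee[a(\vec t\,)\wedge\vec t=\vec s\,].
\]

\item[R6] (Case analysis for constraints)
$(\Con\wedge B)\to H\gives[\Con'\wedge(B\to H)]\vee\overline{\Con'}$.
Here $\Con$ is a c-atom without universal variables, and $\Con'$ is
$\Con$ with $\doteq$ in place of $=$.

\item[R7] (Constraint solving) A set of c-conjuncts without a solution is
replaced by $\false$.

\item[R8, R9] (Equality rewriting) $e\gives\mathcal E(e)$, and
$(e\wedge B)\to H\gives(\mathcal E(e)\wedge B)\to H$.

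\item[R10] (Substitution in atoms) $X=t\gives X=t$, and $[X/t]$ is
applied to all other conjuncts. Here $t$ is a Herbrand term not
containing $X$.

\item[R11] (Substitution in implications)
$(X=t\wedge B)\to H\gives(B\to H)[X/t]$. Here $X$ is universal and $t$ is
a Herbrand term not containing $X$.

\item[R12] (Case analysis for equalities)
\[
(X=t\wedge B)\to H\gives[X=t\wedge(B\to H)]\eta\;\vee\;[X=t\to\false],
\]
where $\eta$ renames the universal variables of $t$ to new existential
ones. Here $X$ is existential, $t$ is a Herbrand term that does not
contain $X$ and is not a universal variable, $X=t$ is not a c-atom, and
the implication is not $X=t\to\false$ itself.

\item[R13] (Negation rewriting)
$((G\to\false)\wedge B)\to H\gives B\to(G\vee H)$.

\item[R14--R17] (Logical simplification) R14 removes the conjunct
$\true$. R15 replaces $(\true\wedge B)\to H$ by $B\to H$ if $B$ is not
empty. R16 removes $\false\to H$. R17 replaces $\true\to H$ by $H$ if $H$
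has no universal variable.

\item[R18] (Dynamic allowedness) Mark the node \emph{undefined} if it has
an implication that no other rule changes, and whose body is $\true$ or
consists of basic c-atoms.
\end{description}

The ban on universal variables in R6 is taken from the comment on that
rule in MTSTE. The inclusion of arithmetic equations in R18 is taken from
the proof of its Lemma~4.1. No rule moves an operation below an
uninterpreted symbol, or a universal variable out of an implication. Our
proof never needs R8--R12 to be applied to a basic c-atom, so it is
immaterial whether those rules accept bare numbers.

\subsection{CIFF Derivation and Answer Extraction}

A \emph{derivation} grows a tree from the initial node by applying rules
in any order. It does not expand nodes that are undefined or contain the
conjunct $\false$. A loop check forbids R3, R5, R8, R9 and R10 to be
repeated on the same input along a branch. As in MTSTE, different copies
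of a conjunct are different inputs. We take the input to include the
selected body atom.\footnote{Otherwise, given
$a(X)\wedge a(Y)\to h(X,Y)$, one could propagate $a(c)$ only into the
first atom and $a(d)$ only into the second, and never obtain $h(d,c)$.}
A node is \emph{successful} if it is not undefined, does not contain
$\false$, and admits no further step.

For R8--R10, the loop check suppresses only applications that change
nothing. Indeed, when R8 or R9 changes a conjunct, that copy is gone.
After R10, the variable $X$ occurs only on the left of $X=t$, and no rule
copies it from there. We disregard steps that change nothing, and number
the other steps of a branch $1,2,\dots$

\begin{definition}[Entry of a conjunct]
The conjuncts of the initial node \emph{enter} the branch at step $0$.
Those produced by step $i$ enter at step $i$. In R10, the equation $X=t$
enters anew, while the other conjuncts are modified in place and keep
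their identity.
\end{definition}

We use two facts about a successful node $N$, both of which say that no
step remains.
\begin{description}
\item[(S1)] No rule, other than possibly R3 and R5, can change or mark
$N$.
\item[(S2)] Suppose that $N$ contains an abducible atom $a(\vec s)$ and
an implication $I$ with a body atom of predicate $a$. Then some step of
the branch applied R3 to $I$ at that body atom, using an atom that the
substitutions of later R10 steps turn into $a(\vec s)$.
\end{description}
Fact (S2) holds whether or not propagation is repeated after a
substitution.

\begin{definition}[Extracted answer]
The answer extracted from a successful node $N$ is
$\langle\Delta,\langle\Gamma,E,\DE\rangle\rangle$, where:
\begin{itemize}
\item $\Delta$ consists of the conjuncts that are abducible atoms;
\item $\Gamma$ consists of the c-conjuncts and of the conjuncts $Y=X$ in
which $X$ is a constraint variable;
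\item $E$ consists of the other conjuncts that are equations;
\item $\DE$ consists of the conjuncts of the form $X=t\to\false$.
\end{itemize}
A variable of $\Gamma$ is \emph{linked} if it occurs in $t$ for some
equation $Y=t$ of $E$ with $Y\in\vars(Q)$.
\end{definition}

In placing the equations $Y=X$ in $\Gamma$ we follow the worked
derivations of MTSTE (Section~3.2). A variable can then be linked only by
occurring inside a compound term. If those equations are left in $E$
instead, Theorem~\ref{thm} and its proof remain valid, with more
variables counted as linked.

\section{Soundness of the CIFF Proof Procedure}\label{sec:sound}

\begin{theorem}[CIFF Soundness]\label{thm}
Under the conventions of Sections~\ref{sec:alpc} and~\ref{sec:ciff}, let
$\langle\Delta,\langle\Gamma,E,\DE\rangle\rangle$ be extracted from a
successful node of a derivation for a query $Q$ and a program
$\langle P,A,\IC\rangle_\Re$. Then:
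\begin{enumerate}
\item[(a)] $\Gamma$ has a solution, and every solution of $\Gamma$
extends to a ground substitution $\theta$ such that
$P\cup\Delta\theta\ent Q\theta$ and $P\cup\Delta\theta\ent\IC$.
\item[(b)] $\langle\Delta,\sigma,\Gamma\rangle$ is an abductive answer
with constraints to $Q$, for some ground substitution $\sigma$ that binds
exactly the variables of $Q$ and the linked variables, if there are any.
\end{enumerate}
\end{theorem}

Part (b) is Theorem~4.1 of MTSTE with the domain of $\sigma$ spelled out.
The linked variables cannot in general be left out of that domain.

\begin{example}\label{ex:link}
Over the integers, take
\[
P:\ p(f(X))\leftarrow a(X)\wedge X>3,\qquad
A=\{a\},\qquad \IC=\emptyset,\qquad Q=p(Y).
\]
Unfolding gives the successful node $\{Y=f(X),\,a(X),\,X>3\}$, with
$\Delta=\{a(X)\}$ and $\Gamma=\{X>3\}$. If $\sigma$ binds only $Y$, then
both $X/4$ and $X/5$ solve $\Gamma\sigma$. Condition~2 of
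Definition~\ref{def:answer} would require $Y\sigma$ to equal both $f(4)$
and $f(5)$. On the other hand, $\sigma=\{Y/f(4),X/4\}$ gives an answer.
\end{example}

From now on, fix the successful node $N$ and the finite branch leading to
it. The theorem rests on three propositions. The first deals with all of
$N$ except the \emph{residual} implications, those having an abducible
atom as a member of the body. A conjunct is \emph{true under $\theta$} if
it is true once $\theta$ is applied to its existential variables, its
universal variables being quantified over the domain of the model.

\begin{proposition}[The leaf]\label{prop:leaf}
\leavevmode
\begin{enumerate}
\item $\Gamma$ has a solution. Each equation in $E$ has the form $X=t$,
where $X$ has no other occurrence in $N$.
\item For each existential variable $Z$ of the branch, fix a ground term
$c_Z$ beginning with its own uninterpreted symbol, which does not occur
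on the branch. For a solution $\rho$ of $\Gamma$, put
\[
Z\theta_\rho=
\begin{cases}
Z\rho & \text{if $Z\in\vars(\Gamma)$,}\\
t\theta_\rho & \text{if $Z=t$ belongs to $E$,}\\
c_Z & \text{otherwise.}
\end{cases}
\]
In every model of $P\cup\Delta\theta_\rho$, all non-residual conjuncts of
$N$ are true under $\theta_\rho$.
\end{enumerate}
\end{proposition}

By part~1 the three cases are disjoint, and the second refers only to the
other two. So $\theta_\rho$ is well defined.

Now fix a solution $\rho$ and a model of $P\cup\Delta\theta_\rho$. In the
next two propositions, ``true'' means true under $\theta_\rho$ in this
model.

\begin{proposition}[One step]\label{prop:step}
If the conjuncts produced by a step of the branch are true, then so are
the conjuncts that it removes.
\end{proposition}

\begin{proposition}[The branch]\label{prop:branch}
Every conjunct is true as it enters the branch.
\end{proposition}

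Proposition~\ref{prop:branch} carries the induction, which runs from the
last entry back to the first.

\begin{example}\label{ex:order}
Take $P=\{p\leftarrow\neg q,\ q\leftarrow b\wedge c\}$, $A=\{a,b,c\}$,
$\IC=\{a\to p\}$ and $Q=a$. Conjuncts enter as follows.
\[
\begin{array}{c|ccccc}
\text{step} & 0 & 1\ (\text{R3}) & 2\ (\text{R17}) & 3\ (\text{R1}) &
4\ (\text{R2})\\ \hline
\text{conjuncts} & a,\ \ a\to p & \true\to p & p & q\to\false &
b\wedge c\to\false
\end{array}
\]
The successful node is $\{a,\ a\to p,\ b\wedge c\to\false\}$, and
$\Delta=\{a\}$. The last entry is true because $b\notin\Delta$, and truth
then passes leftwards to $a\to p$. So one residual implication depends on
another that has more abducible atoms, but entered later.
\end{example}

\section{Related Work and Comparison}\label{sec:related}

The closest work is the proof in Appendix~A of MTSTE, which builds on the
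proof for IFF by \citet{fung}. \citet{tr} prove soundness for an earlier
version of CIFF. Other descendants of IFF include SCIFF \citep{sciff} and
the probabilistic procedure of \citet{bellodi}, whose soundness proof
invokes that of IFF. \citet{teusink} proves soundness and completeness,
under a three-valued completion semantics, for a different procedure
based on constructive negation. We know of no simplification of the proof
in MTSTE, and our detailed comparison is with that proof only.

\subsection{Comparison with the Original Proof}

Three ingredients are inherited. Satisfying disequalities with fresh
symbols is the device of MTSTE, which credits \citet{fung}.
Proposition~\ref{prop:step} corresponds to one direction of its
Proposition~4.3. The idea that exhaustive propagation accounts for the
residual implications is also found there.

The simplification has two sources. First, the substitution and the model
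are chosen once for the whole branch. Existential variables then behave
as constants, and each rule is checked in one direction, on the conjuncts
it touches. No equivalence between quantified nodes is needed.

Second, the order of entry treats rewritten and residual conjuncts alike,
so the leaf need not be proved true before the rest of the branch. This
also settles a point that MTSTE passes over. Its induction on abducible
atoms stops once propagation has removed them all from a body. The
resulting implication may still be rewritten into further residual
implications, whose truth has yet to be shown. Example~\ref{ex:order}
shows that the number of abducible atoms can grow in the process.

\subsection{Comparison with Tableaux and Saturation}

Proving every formula on a saturated open branch true is the pattern of
Hintikka's lemma for analytic tableaux \citep{smullyan}. Refuting an
extremal counterexample by saturation is the method of \citet{bg} for
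resolution. We borrow both ideas. Those arguments order formulae by their
syntax, whereas unfolding can make a formula larger. Since a successful
branch is finite, the order of entry can be used instead.

\section{Conclusions}\label{sec:concl}

We have proved the soundness of CIFF answers from an inspection of the
leaf, a one-way check of the rules, and one induction. In doing so we
have stated the conventions that the result needs, and identified the
variables that the answer substitution must be allowed to bind. The
theorems of MTSTE on soundness of failure and on completeness use the
other direction of the rules, and we have not treated them.

\appendix
\section{Proofs of the Results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Each appeal to a rule in this proof is an appeal to (S1).

Consider an equation that is not a basic c-atom and that $\mathcal E$
leaves unchanged. By (1) and (2), one side is a variable, and by (5) the
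left side is. With (3) and (4) we obtain:
\begin{quote}
$(*)$ the equation is $X=t$, where $t$ does not contain $X$ and is either
a variable or a Herbrand term beginning with an uninterpreted symbol.
\end{quote}

\emph{Part 1.} By R8, every conjunct of $N$ that is an equation but not a
c-atom has the form $(*)$. By R10, its left side occurs nowhere else in
$N$. This proves the claim about $E$. By R7, the c-conjuncts have a
solution. It extends to each further equation $Y=X$ of $\Gamma$, since
$Y$ occurs nowhere else.

\emph{Part 2.} By R1, R4 and R14, every conjunct of $N$ that is not an
implication lies in $\Delta\cup\Gamma\cup E$. These conjuncts are true by
the choice of $\theta_\rho$ and of the model.

Let $B\to H$ be a non-residual implication of $N$. If $B$ contains
$\false$, the implication is true, so assume that it does not. By R2 and
R13, $B$ contains no defined atom and no negative literal. By R15, R17
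and R18, it does not contain $\true$ and does not consist of basic
c-atoms. So $B$ contains an equation that is not a basic c-atom, and by
R9 this equation has the form $(*)$. By R11, $X$ is existential. By step
(6), $t$ is then not a universal variable. By R6, $X=t$ is not a c-atom.
Since R12 does not apply, the implication is $X=t\to\false$.

None of its variables is one of the left sides found in Part~1. Hence
$\theta_\rho$ sends each of its existential variables $Z$ to a number if
$Z$ is a constraint variable, and to $c_Z$ otherwise. If $t$ begins with
an uninterpreted symbol, then $X\theta_\rho$ begins with a different
symbol. If $t$ is a variable, then $X$ and $t$ are distinct and are not
both constraint variables, so again their values begin with different
symbols. By CET, $X=t$ is false for all values of the universal
variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
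R7 and R18 do not occur on a successful branch. R3 removes nothing, and
R10 produces the equation it removes. For R4 and R13--R17, the claim is
immediate from Kleene's truth tables. The other rules are checked as
follows.
\begin{description}
\item[R1.] Some $D_k[\vec X/\vec t\,]$ is true, with $\theta_\rho$
supplying witnesses for its local variables. By the iff-definition,
$p(\vec t\,)$ is true.

\item[R2.] Take values of the universal variables at which $B$ is not
false and $H$ is not true. Then every $D_k[\vec X/\vec t\,]$ is false for
all values of its local variables. By the iff-definition, $p(\vec t\,)$
is false.

\item[R5.] Each disjunct implies both $a(\vec t\,)$ and $a(\vec s)$.

\item[R6.] Either $B\to H$ is true, or $\overline{\Con'}$ is true and
hence $\Con$ is false.

\item[R8, R9.] Steps (1)--(6) preserve the truth value of an equation at
all values of its variables. This follows from CET and from the fact that
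arithmetic terms denote numbers.

\item[R11.] At values for which $X=t$ is false, the body is false. At all
other values, $B\to H$ agrees with $(B\to H)[X/t]$.

\item[R12.] Again we need only consider values for which $X=t$ is true.
If there are such values, the second disjunct fails, so the first is
true, and $t$ and $t\eta$ have the same value. Since $t$ is a Herbrand
term, injectivity gives each universal variable of $t$ the value of its
copy under $\eta$. So $B\to H$ agrees with $(B\to H)\eta$, which is true.
\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:branch}]
Suppose not. Among the conjuncts that are not true as they enter, choose
one, $C$, whose entry step $i$ is greatest. Everything produced after
step $i$ is then true.

In particular, the equation $X=t$ of every R10 step after step $i$ is
true. Those substitutions therefore change the value of no term, and we
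may ignore them when evaluating a conjunct or its parts.\footnote{If the
marks are recomputed from the positions of variables, as in MTSTE, an
existential variable left only in implications would become universal.
This only strengthens those implications. The argument is the same, with
such a variable instantiated by its value under $\theta_\rho$.}

If a later step removed $C$, then $C$ would be true by
Proposition~\ref{prop:step}. So $C$ survives to $N$, and by
Proposition~\ref{prop:leaf} it is a residual implication
\[
(a(\vec t\,)\wedge B)\to H,\qquad a\in A .
\]
As $C$ is not true, there are values of its universal variables at which
neither $a(\vec t\,)$ nor $B$ is false, and $H$ is not true. By the
completion of $\Delta\theta_\rho$, the tuple $\vec t$ then has the value
of $\vec s$ for some $a(\vec s)\in\Delta$. By (S2), some step applied R3
to $C$ and, up to the substitutions we are ignoring, produced
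\[
(\vec t=\vec s\wedge B)\to H .
\]
This implication is not true at the same values. But it entered after
$C$, which contradicts the choice of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) By Proposition~\ref{prop:leaf}, $\Gamma$ has a solution, and every
solution $\rho$ extends to $\theta_\rho$. The conjuncts that enter at
step $0$ are those of $Q$ and $\IC$. By Proposition~\ref{prop:branch},
$Q\theta_\rho$ and $\IC$ are true in every model of
$P\cup\Delta\theta_\rho$.

(b) Let $V$ consist of the variables of $Q$ and the linked variables. By
the definition of $\theta_\rho$, its restriction to $V$ depends only on
the values of $\rho$ on $V\cap\vars(\Gamma)$. Fix a solution $\rho_0$ of
$\Gamma$, and let $\sigma$ be the restriction of $\theta_{\rho_0}$ to
$V$. The remaining bindings of $\rho_0$ solve $\Gamma\sigma$, which gives
condition~1 of Definition~\ref{def:answer}.

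Let $\sigma'$ be any solution of $\Gamma\sigma$. The restriction $\rho$
of $\sigma\sigma'$ to $\vars(\Gamma)$ solves $\Gamma$ and agrees with
$\rho_0$ on $V\cap\vars(\Gamma)$. Hence
$\theta_\rho\supseteq\sigma\sigma'$. By the proof of (a), the restriction
$\sigma''$ of $\theta_\rho$ to $\vars(Q\cup\Delta\cup\Gamma)$ satisfies
condition~2.
\end{proof}

\end{document}
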